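# Minimax Estimation of a Functional Network Effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the network functional linear model in which the responses are curves and the network autoregression coefficient is a function $\rho(t)$. Each response is recorded with noise at $m\ge2$ independent random times, so no two nodes are observed simultaneously. The main assumptions are a stable row-normalized weight matrix $\mathbf W$, independent and identically distributed predictors and errors, an error covariance comparable to a Matérn covariance with eigenvalues of order $k^{-\alpha}$, and Sobolev smoothness $\tau\ge\alpha/2$ for $\rho$. With $\nu=\|\mathbf W\|_F^2$, we prove that the minimax mean integrated squared error has order
$$(\nu m)^{-2\tau/(2\tau+1)}+\min\big\{\nu^{-1}m^{-(\alpha-1)/\alpha^2},\ (\nu m^{1/\alpha})^{-2\tau/(2\tau+1)}\big\}.$$
Thus two observations per node give the one-dimensional nonparametric rate, and dense sampling gives an error of smaller order than the parametric rate $\nu^{-1}$. The bound is attained by a moment estimator that uses $\alpha$ and $\tau$ but estimates neither the slope nor the error covariance. The lower bound holds for Gaussian errors and measurement noise even when both are known. If arbitrarily smooth errors are allowed, the second term becomes $\nu^{-1}$.

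*Key words and phrases:* Asynchronous observations, Functional data, Minimax rate, Network autoregression, Phase transition.

## 1. Introduction

Network functional regression explains the response of a node by its own functional predictor and by the responses of its neighbors. Yan and Ma (in press) developed such a model for scalar responses. They closed by proposing the version with functional responses and a functional network effect,
$$Y_i(t)=\int_0^1Z_i(s)\beta(s,t)\,ds+\rho(t)\sum_{j=1}^nw_{ij}Y_j(t)+\varepsilon_i(t),\qquad i=1,\dots,n,\tag{1.1}$$
and left its theory open. The function $\rho$ tells us when, and how strongly, neighbors influence each other. When nodes are recorded at different times, the regressor $\sum_jw_{ij}Y_j(t)$ is both endogenous and unobserved.

Several works treat related models. Zhu et al. (2022) considered vector covariates and irregular observation times, and analyzed a least-squares type estimator computed separately at each $t$. Hoshino (2024) studied interactions given by an integral operator. Ando and Hoshino (2025) obtained the parametric rate for sufficiently smooth network effects from panels of fully observed curves. Kim (2026) showed that a *constant* dependence parameter in a functional conditional autoregression can be estimated faster than the parametric rate from fully observed curves. We know of no matching upper and lower bounds for a network effect that varies in time.

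Two benchmarks suggest what the answer might be. A mean function of smoothness $\tau$ is estimated from $n$ curves with $m$ random observations each at the rate $(nm)^{-2\tau/(2\tau+1)}+n^{-1}$ (Cai and Yuan, 2011), so extra observations eventually stop helping. In asynchronous longitudinal regression, kernel estimators of a varying coefficient smooth over two time arguments and converge more slowly than one-dimensional smoothers (Cao et al., 2015; Liu et al., 2023). We show that neither limitation applies to $\rho$ under the conditions of Section 3. These require a stable network, independent and identically distributed (i.i.d.) predictors and errors, errors of Matérn-type roughness $\alpha>1$, and $\tau\ge\alpha/2$.

We make three contributions. First, we determine the minimax rate for every $m\ge2$, without logarithmic gaps. It has three regimes, and the middle one has the exponent $(\alpha-1)/\alpha^2$. Second, we attain the rate by a moment criterion whose every stationary point, in a data-chosen neighborhood, is rate optimal. The network may be directed and have growing degrees, and identification is proved rather than assumed. Third, we show that the parametric floor returns when the errors may be arbitrarily smooth.

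Some ingredients are borrowed. Quadratic moments with traceless matrices are due to Kelejian and Prucha (1999) and Lee (2007). The dependence of the effective sample size on the degrees appears for scalar responses in Lee (2004) and Hayes and Levin (2024). Dropping squared observations to remove measurement error follows Yao et al. (2005). Local oscillating averages come from volatility estimation under noise (Gloter and Jacod, 2001; Jacod et al., 2009). On a fixed network with $\alpha=2$ or $4$, our third regime has the exponents that Munk and Schmidt-Hieber (2010) found for the volatility of one path.

Section 2 presents the model and the estimator. Section 3 states the theoretical results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation

### 2.1 Model and moment representation

Write $\mathbf W=(w_{ij})$, $\mathbf S(x)=\mathbf I-x\mathbf W$ and $\mathbf G(x)=\mathbf W\mathbf S(x)^{-1}$. Put $\mu_i(t)=\int Z_i(s)\beta(s,t)ds$ and $U_i=\mu_i+\varepsilon_i$. Then (1.1) reads $\mathbf Y(t)=\mathbf S(\rho(t))^{-1}\mathbf U(t)$. We observe $\mathbf W$, the predictors $Z_i$, and the pairs $(T_{il},X_{il})$, where
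$$X_{il}=Y_i(T_{il})+e_{il},\qquad l=1,\dots,m.\tag{2.1}$$
The times $T_{il}$ have an unknown density $f$ on $[0,1]$. Set $\nu=\|\mathbf W\|_F^2$. For a row-normalized adjacency matrix, $\nu$ is the sum of the reciprocal out-degrees.

We use $\|\cdot\|$ for the Euclidean, spectral and $L^2$ norms, and $\|\cdot\|_{\mathcal I}$ for the norm of $L^2(\mathcal I)$. The Sobolev space $H^a$ consists of restrictions to $[0,1]$ of functions with $(2\pi)^{-1}\int(1+\omega^2)^a|\widehat u(\omega)|^2d\omega<\infty$, with the quotient norm. For constants $M\ge1$ and $\bar\rho\in(0,1)$, the parameter space is
$$\Theta=\{r:\|r\|_{H^\tau}\le M,\ \|r\|_\infty\le\bar\rho\}.$$

A kernel $\Phi$ means a finite sum of products $(\phi\otimes\psi)(s,t)=\phi(s)\psi(t)$ of bounded functions. For a symmetric matrix $\mathbf P$ and a candidate function $r$, define
$$\widehat B_r^{\mathbf P}(\Phi)=\sum_{(i,l)\ne(j,l')}\omega_{ij}X_{il}X_{jl'}\Phi(T_{il},T_{jl'})\big[\mathbf S(r(T_{il}))^{\rm T}\mathbf P\,\mathbf S(r(T_{jl'}))\big]_{ij},\tag{2.2}$$
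where $\omega_{ij}=m^{-2}$ for $i\ne j$ and $\omega_{ii}=\{m(m-1)\}^{-1}$. Its expectation is
$$B_r^{\mathbf P}(\Phi)=\iint\Phi(s,t)f(s)f(t)\,E\big[\{\mathbf S(r(s))\mathbf Y(s)\}^{\rm T}\mathbf P\,\mathbf S(r(t))\mathbf Y(t)\big]\,ds\,dt.\tag{2.3}$$
If ${\rm tr}\,\mathbf P=0$, then $B_\rho^{\mathbf P}(\Phi)=0$ for every $\Phi$. Observations far apart in time can therefore be paired without bias.

To choose $\mathbf P$, for $|x|,|y|\le\bar\rho$ let
$$\mathbf H_{xy}=\mathbf G(y)+\mathbf G(y)^{\rm T}+(y-x)\mathbf G(y)\mathbf G(y)^{\rm T},\qquad \mathbf P_{xy}=\mathbf H_{xy}^\circ/\|\mathbf H_{xy}^\circ\|_F^2,$$
where $\mathbf H^\circ=\mathbf H-n^{-1}({\rm tr}\,\mathbf H)\mathbf I$. Lemma 1 shows that the denominator is positive. The matrix $\mathbf F_{xy}=\mathbf S(x)\mathbf S(y)^{-1}$ satisfies $\mathbf F_{xy}\mathbf F_{xy}^{\rm T}=\mathbf I+(y-x)\mathbf H_{xy}$. Hence
$${\rm tr}(\mathbf P_{xy}\mathbf F_{xy}\mathbf F_{xy}^{\rm T})=y-x,\qquad{\rm tr}\{\mathbf P_{xx}\mathbf G(x)\}=1/2.\tag{2.4}$$

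### 2.2 Estimation procedure

Let $q=\lceil\tau\rceil$. Denote by $\Pi_J^d$ the $L^2$ projection onto piecewise polynomials of degree less than $dq$ on $J$ equal intervals. The procedure uses powers of two $J_0,J,L,N$ and constants $\eta_0,\Lambda$, specified in Section 2.3. The roughness index $\alpha$ is defined in Condition (C3).

Divide $[0,1]$ into $J_0$ equal *segments* and into $N$ equal *cells* $\mathcal I_k$. Let $\psi_k$ be the Legendre polynomial of degree $3q$ on $\mathcal I_k$, extended by zero and normalized in $L^2$. Let $\mathcal G=\{j\bar\rho/J_0:j\in\mathbb Z,\ |j|\le J_0\}$. On each segment $\mathcal I$, put $\chi=J_01_{\mathcal I}$ and proceed as follows.

**Step 1:** With $\Phi_{\mathcal I}=J_0N^{\alpha-1}\sum_{\mathcal I_k\subset\mathcal I}\psi_k\otimes\psi_k$, compute the constant
$$\widehat x=\arg\min_{x\in\mathcal G}\max_{y\in\mathcal G}|\widehat B_x^{\mathbf P_{xy}}(\Phi_{\mathcal I})|.$$

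**Step 2:** Take $\mathbf P=\mathbf P_{\widehat x\widehat x}$. Let $\widehat D_r$ be the step function equal to $N^\alpha\widehat B_r^{\mathbf P}(\psi_k\otimes\psi_k)$ on $\mathcal I_k$. For a projection $\Pi$ in $L^2(\mathcal I)$ whose range has orthonormal basis $\{\phi_j\}$, write $\Pi\widehat g_r=\sum_j\widehat B_r^{\mathbf P}(\chi\otimes\phi_j)\phi_j$. Form
$$\widehat\Psi(r)=\Big(\Pi_J^3\widehat D_r,\ \ \Lambda^{1/2}(\Pi_L^2-\Pi_J^2)\widehat g_r,\ \ (\Lambda JN^{\alpha-2})^{1/2}(\Pi_N^5-\Pi_N^1)\widehat g_r\Big)\in L^2(\mathcal I)^3.\tag{2.5}$$

**Step 3:** On $\mathcal I$, let $\widehat\rho$ equal any stationary point of $\|\widehat\Psi(r)\|^2$ over the convex set
$$\Theta(\mathcal I,\widehat x)=\{r\in\Theta:\sup_{\mathcal I}|r-\widehat x|\le\eta_0\}.$$
If this set is empty, put $\widehat\rho=0$ on $\mathcal I$.

A point is stationary if the derivative in every feasible direction is nonnegative. One exists, because the set is compact in the uniform norm.

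**Remark 1.** *The first block of (2.5) recovers the slowly varying part of $\rho$ from the joint fine-scale fluctuations of neighbors. The second recovers the rapidly varying part, with segment averages as instruments. The third controls errors in $r$ at the scale of a cell, which would otherwise contaminate the first block.*

### 2.3 Selection of resolution levels

Let $\lceil x\rceil_2$ be the smallest power of two that is at least $x$. Set
$$N=\lceil\max(N_0,m^{1/\alpha})\rceil_2,\qquad J=\big\lceil\min\{N^{1/\alpha},(\nu N)^{1/(2\tau+1)}\}\big\rceil_2.$$
Take $L=\lceil(\nu N^\alpha)^{1/(2\tau+1)}\rceil_2$ if $J^\alpha\ge N$, and $L=J$ otherwise. We choose $\eta_0$ small and then $J_0$, $\Lambda$ and $N_0$ large, in that order, depending only on $(\alpha,\tau,M,\bar\rho)$. The quantity
$$\theta=J/N+J^{1-\alpha}$$
tends to zero as $N_0\to\infty$, uniformly in $\nu\ge1$ and $m$. In particular, $J_0\le J\le\min(L,N)$.

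## 3. Theoretical Properties

Fix $\alpha>1$ and put $\mathcal H=H^{\alpha/2}$. Its reproducing kernel is the Matérn kernel $\mathcal K(s-t)$, whose Fourier transform is $(1+\omega^2)^{-\alpha/2}$. The dual norm is given by
$$\|\phi\|_*^2=\sup_{\|u\|_{\mathcal H}\le1}\langle u,\phi\rangle^2=\iint\mathcal K(s-t)\phi(s)\phi(t)\,ds\,dt.$$
Positive constants $c,C$ depend only on $(\alpha,\tau,M,\bar\rho)$. We impose the following conditions.

**(C1)** $\mathbf W$ has nonnegative entries, zero diagonal and row sums at most one, and $\nu\ge1$. Moreover, $\|\mathbf W\|\le M$ and $\|\mathbf S(x)^{-1}\|\le M$ for $|x|\le\bar\rho$.

**(C2)** Each of the families $\{Z_i\}$, $\{\varepsilon_i\}$, $\{T_{il}\}$, $\{e_{il}\}$ is i.i.d., and the four are independent. Also $EZ_i=0$, $E\|Z_i\|^4\le M$ and $\int\|\beta(s,\cdot)\|_{\mathcal H}^2ds\le M$.

**(C3)** $\varepsilon_i$ is centered and has a continuous covariance. Its standardized principal component scores are independent, with fourth moments at most $M$. For all $\phi\in L^2$,
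$$M^{-1}\|\phi\|_*^2\le{\rm var}\langle\varepsilon_i,\phi\rangle\le M\|\phi\|_*^2.$$

**(C4)** $m\ge2$, $f\ge M^{-1}$, $\|f\|_{\mathcal H}\le M$, $Ee_{il}=0$ and $Ee_{il}^2\le M$.

**(C5)** $\rho\in\Theta$ and $\tau\ge\alpha/2$.

Condition (C1) holds, for example, for every row-normalized undirected network with a bounded ratio of largest to smallest degree. Condition (C3) makes the error eigenvalues of order $k^{-\alpha}$, but requires neither eigengaps nor stationarity. It covers Gaussian Matérn processes and, for $\alpha=2$, Brownian motion with an independent normal starting value. It also covers their products with smooth positive functions and their sums with independent smoother Gaussian processes.

Define
$$R(\nu,m)=(\nu m)^{-\frac{2\tau}{2\tau+1}}+\min\Big\{\nu^{-1}m^{-\frac{\alpha-1}{\alpha^2}},\ (\nu m^{1/\alpha})^{-\frac{2\tau}{2\tau+1}}\Big\}.$$

**Theorem 1.** *Under Conditions (C1)–(C5), every measurable choice of stationary points in Step 3 satisfies*
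$$E\|\widehat\rho-\rho\|^2\le C\,R(\nu,m).$$

The bound is nonasymptotic, and it imposes no relation between $n$, $\nu$ and $m$. The next theorem shows that it is sharp on each network separately.

**Theorem 2.** *Let $\tau\ge\alpha/2$. Fix any $\mathbf W$, $\beta$, $f$ and laws of $Z_i$, $\varepsilon_i$, $e_{il}$ satisfying (C1)–(C4), with $\varepsilon_i$ Gaussian and $e_{il}\sim\mathcal N(0,\sigma^2)$, $\sigma^2\ge M^{-1}$. Then*
$$\inf_{\widetilde\rho}\sup_{\rho\in\Theta}E\|\widetilde\rho-\rho\|^2\ge c\,R(\nu,m),$$
*where $\widetilde\rho$ may use all the data and all the fixed quantities.*

Our estimator does not use the $Z_i$. Under these conditions, therefore, neither the predictors nor knowledge of the slope can improve the rate for $\rho$.

In the next two statements, $M$ is large enough that the conditions admit uniform times, standard normal noise and Gaussian errors with covariance $\mathcal K$.

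**Corollary 1.** *Let $\kappa=(\alpha-1)/\alpha^2$, $m_1=\nu^{1/\{2\tau-\kappa(2\tau+1)\}}$ and $m_2=\nu^{\alpha^2/(2\tau+1-\alpha)}$. For each $\mathbf W$ satisfying (C1), the minimax risk over (C2)–(C5) has order*
$$\begin{cases}(\nu m)^{-2\tau/(2\tau+1)},&m\le m_1,\\ \nu^{-1}m^{-\kappa},&m_1\le m\le m_2,\\ (\nu m^{1/\alpha})^{-2\tau/(2\tau+1)},&m\ge m_2.\end{cases}$$

This follows by comparing the terms of $R$. For bounded degrees, Ornstein–Uhlenbeck errors and $\tau=2$, the three rates are
$$(nm)^{-4/5},\qquad n^{-1}m^{-1/4},\qquad(n\sqrt m)^{-4/5},$$
with transitions at $m\asymp n^{4/11}$ and $m\asymp n^{4/3}$. As $m\to\infty$, the estimator is consistent even on a network of two nodes.

Informally, the information about the component of $\rho$ at frequency $j$ is $\nu\min(m,\,m^{1/\alpha}+j^\alpha)$, as in (S.14) below. Low frequencies are thus the hardest to estimate. The first $m^{1/\alpha^2}$ of them each cost $(\nu m^{1/\alpha})^{-1}$, which gives the middle rate.

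The gain over $\nu^{-1}$ is due to the roughness of the errors, as the next result shows.

**Theorem 3.** *Replace the lower inequality in (C3) by $\inf_t{\rm var}\,\varepsilon_i(t)\ge M^{-1}$, and keep all other conditions. For sufficiently large $M$ and each $\mathbf W$ satisfying (C1), the minimax risk has order*
$$(\nu m)^{-2\tau/(2\tau+1)}+\nu^{-1}.$$

**Remark 2.** *The condition $m\ge2$ cannot be dropped. Take $m=1$, a network of disjoint pairs, constant $\rho\neq0$, $\beta=0$, Gaussian errors with covariance $ve^{-|s-t|}$, and $\mathcal N(0,\sigma^2)$ noise. The law of the data depends only on $\sigma^2+v(1+\rho^2)/(1-\rho^2)^2$ and $\rho v/(1-\rho^2)^2$, which do not determine $\rho$.*

## 4. Conclusion and Discussion

Under (C1)–(C5), the accuracy with which a functional network effect can be estimated depends on the network only through $\nu$. Asynchronous sampling does not force a two-dimensional rate, and with rough errors the risk keeps decreasing as $m$ grows.

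Several questions remain. The estimator uses $(\alpha,\tau,M,\bar\rho)$, and we have not studied adaptation or numerical performance. The range $\tau<\alpha/2$ is not covered. We treat $\beta$ as a nuisance parameter and give no rate for it. Finally, the moment conditions rely on independence of the predictors across nodes.

## Supplementary Material

Constants $C'$ may also depend on $(\eta_0,J_0)$, and constants $C''$ on $(\eta_0,J_0,\Lambda,N_0)$. Put $\eta=J_0^{-\min(\alpha-1,1)/2}$.

### S1. Auxiliary results

We use three standard facts.

**(F1)** For $a>1/2$, $H^a$ is an algebra, and composition with a smooth function maps bounded sets to bounded sets (Bahouri et al., 2011, Chapter 2). Thus $\|u\phi\|_*\le C\|u\|_{\mathcal H}\|\phi\|_*$. If $\|u\|_{\mathcal H}\le C$ and $u\ge c$ on an interval, then $1/u$ agrees there with a function of bounded $\mathcal H$-norm. By Sobolev embedding, $\|\phi\|_*\le C\|\phi\|_{L^1}$, and $u$ oscillates by at most $C\eta\|u\|_{\mathcal H}$ on a segment.

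**(F2)** For $0<a\le q$, $\|u-\Pi_J^1u\|\le CJ^{-a}\|u\|_{H^a}$ (Dupont and Scott, 1980). Telescoping over dyadic scales and using (F3) gives $\|u-\Pi_J^1u\|_\infty\le CJ^{(1-\alpha)/2}\|u\|_{\mathcal H}$.

**(F3)** A polynomial $p$ of bounded degree on an interval $\mathcal B$ of length $1/J$ satisfies $\sup_{\mathcal B}|p|\le CJ^{1/2}\|p\|_{\mathcal B}$ and $\|p'\|_{\mathcal B}\le CJ\|p\|_{\mathcal B}$. Hence, on each interval $\mathcal B$ of its partition, $\Pi_J^d$ is bounded in the uniform norm and $\|\Pi_J^du\|_{\mathcal B}^2\le CJ(\int_{\mathcal B}|u|)^2$.

The functions $\psi_k$ satisfy
$$\Big\|\sum_kc_k\psi_k\Big\|_*^2\le CN^{-\alpha}\sum_kc_k^2,\qquad\|\psi_k\|_*^2\ge cN^{-\alpha}.\tag{S.1}$$
The first bound follows from (F2). For the second, take a fixed function in $C_c^\infty(0,1)$ that is not orthogonal to the Legendre polynomial, and rescale it to $\mathcal I_k$. Its inner product with $\psi_k$ has order $N^{-1/2}$, and its $\mathcal H$-norm is at most $CN^{(\alpha-1)/2}$.

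Let $\Delta=\Pi_N^4-\Pi_N^2$, $\Delta^+=\Pi_N^5-\Pi_N^1$ and $d_k(h)=N^{\alpha/2}\|\Delta h\|_{\mathcal I_k}$. Counting degrees shows that $\psi_k\Pi_N^1u$ lies in the range of $\Delta$. Splitting $u$ into $\Pi_N^1u$ and a remainder therefore gives
$$N^{\alpha/2}|\langle u,h\psi_k\rangle|\le C\Big\{d_k(h)\sup_{\mathcal I_k}|u|+N^{1/2}\|h\|_{\mathcal I_k}\|u\|_{\mathcal H}\Big\}.\tag{S.2}$$
By this and (F2),
$$N^{\alpha/2}\|h\psi_k\|_*\le C\{d_k(h)+N^{1/2}\|h\|_{\mathcal I_k}\},\qquad\sum_kd_k(h)^2\le CN^{\alpha-2\tau}\|h\|_{H^\tau}^2.\tag{S.3}$$

**Lemma 1.** *Under (C1), $\|\mathbf H_{xy}^\circ\|_F^2\ge c\nu$. Consequently $\|\mathbf P_{xy}\|+\|\mathbf P_{xy}\|_F^2\le C/\nu$.*

*Proof.* We first show that $\|\mathbf H_{zz}-b\mathbf I\|_F^2\ge c\nu$ for all real $b$ and $|z|\le\bar\rho$. If $z\ge0$, then $\mathbf G(z)=\sum_{j\ge0}z^j\mathbf W^{j+1}\ge\mathbf W$ entrywise, and the off-diagonal entries give the claim. If $z=-\zeta<0$, then
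$$\mathbf S(z)^{\rm T}(\mathbf H_{zz}-b\mathbf I)\mathbf S(z)=-b\mathbf I+(1-b\zeta)(\mathbf W+\mathbf W^{\rm T})+\zeta(2-b\zeta)\mathbf W^{\rm T}\mathbf W.$$
Let $\epsilon=(1-\bar\rho)/3$. If $b\zeta\le1-\epsilon$, each off-diagonal entry is at least $\epsilon w_{ij}$. Otherwise, since $\nu\le n$, the trace is at most $-(1-\epsilon)n+\bar\rho(1+\epsilon)n\le-\epsilon n$. In both cases the squared Frobenius norm is at least $\epsilon^2\nu$.

For $x\ne y$, put $k=\|\mathbf F_{xy}\|_F/\sqrt n\ge c$ and $z=(x+ky)/(1+k)$. Expanding both sides verifies
$$\mathbf S(y)^{\rm T}(\mathbf F_{xy}^{\rm T}\mathbf F_{xy}-k^2\mathbf I)\mathbf S(y)=\mathbf S(z)^{\rm T}\{(1-k^2)\mathbf I+k(y-x)\mathbf H_{zz}\}\mathbf S(z).$$
Hence $|y-x|\,\|\mathbf H_{xy}^\circ\|_F=\|\mathbf F_{xy}^{\rm T}\mathbf F_{xy}-k^2\mathbf I\|_F\ge c|y-x|\sqrt\nu$. The last assertion follows because $\|\mathbf H_{xy}^\circ\|\le C$. ∎

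Define $\|\phi\|_m^2=\|\phi\|_*^2+\|\phi\|^2/m$, and use the same symbol for its Hilbert tensor norm. With subscripts indicating the norm used in each argument,
$$\|\Phi\|_m^2=\|\Phi\|_{**}^2+m^{-1}(\|\Phi\|_{*2}^2+\|\Phi\|_{2*}^2)+m^{-2}\|\Phi\|_{22}^2.$$
Lemmas 2 and 3 do not use the lower inequality in (C3).

**Lemma 2.** *For every $\mathbf P$ and $\Phi$,*
$$E\sup_{\|r\|_{\mathcal H}\le3M}|\widehat B_r^{\mathbf P}(\Phi)-B_r^{\mathbf P}(\Phi)|^2\le C\|\mathbf P\|_F^2\|\Phi\|_m^2.$$

*Proof. Latent curves.* We claim that $\boldsymbol\xi=f\mathbf Y$ satisfies
$$E\Big(\sum_i\langle\xi_i,\phi_i\rangle\Big)^2\le C\sum_i\|\phi_i\|_*^2,\qquad{\rm var}\sum_{i,j}\langle\xi_i\otimes\xi_j,\Phi_{ij}\rangle\le C\sum_{i,j}\|\Phi_{ij}\|_{**}^2.\tag{S.4}$$
Consider first $\boldsymbol\xi=\mathbf U$. The first bound follows from (C2) and (C3). In the second, terms belonging to different unordered pairs $\{i,j\}$ are uncorrelated. After writing $U_i=\mu_i+\varepsilon_i$, three kinds of terms remain.

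- For two independent centered factors, the first bound applies in each argument.
- The term $\langle\varepsilon_i\otimes\varepsilon_i,\Phi\rangle$ is a quadratic form in independent standardized scores. Its variance is at most $C$ times the sum of its squared coefficients, hence at most $C\|\Phi\|_{**}^2$.
- We have $|\langle\mu_i\otimes\mu_i,\Phi\rangle|\le\|\mu_i\|_{\mathcal H}^2\|\Phi\|_{**}$ and $E\|\mu_i\|_{\mathcal H}^4\le C$.

Next, $\|\mathbf S(z)^{-1}\|\le2M$ for complex $z$ within distance $1/(2M^2)$ of $[-\bar\rho,\bar\rho]$. Integrating over the boundary of this region,
$$\mathbf S(\rho(t))^{-1}=\frac1{2\pi{\rm i}}\oint\frac{\mathbf S(z)^{-1}}{z-\rho(t)}\,dz.\tag{S.5}$$
By (F1), $(z-\rho)^{-1}$ is bounded in $H^\tau$. So multiplication by $f\mathbf S(\rho)^{-1}$ has norm at most $C$ on $\mathcal H^n$. Its adjoint, and the tensor square of its adjoint, transfer (S.4) from $\mathbf U$ to $f\mathbf Y$.

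Taking $\Phi_{ij}=\phi_i\otimes\phi_j$ gives $E(\sum_i\langle fY_i,\phi_i\rangle)^4\le C(\sum_i\|\phi_i\|_*^2)^2$. Local averaging and Fatou's lemma then give $EY_i(t)^4\le C$.

*Sampling.* For a fixed matrix $\mathbf A$, let $Q(\mathbf A,\Phi)$ be (2.2) with the bracket replaced by $A_{ij}$. Given $\mathbf Y$, the pairs $(T_{il},X_{il})$ are independent. Write the conditional Hoeffding decomposition as $Q_0+Q_1+Q_2$.

The term $Q_0=\sum_{ij}A_{ij}\langle fY_i\otimes fY_j,\Phi\rangle$ has variance at most $C\|\mathbf A\|_F^2\|\Phi\|_{**}^2$ by (S.4). The term $Q_1$ is the conditionally centered version of
$$m^{-1}\sum_{j,l}X_{jl}\varphi_j(T_{jl}),\qquad\varphi_j(t)=\sum_i\langle fY_i,\,A_{ij}\Phi(\cdot,t)+A_{ji}\Phi(t,\cdot)\rangle.$$
The fourth-moment bounds give
$$EQ_1^2\le\frac Cm\sum_j\int\{E\varphi_j(t)^4\}^{1/2}dt\le\frac Cm\|\mathbf A\|_F^2(\|\Phi\|_{*2}^2+\|\Phi\|_{2*}^2).$$
Orthogonality of the degenerate terms gives $EQ_2^2\le Cm^{-2}\|\mathbf A\|_F^2\|\Phi\|_{22}^2$. Thus ${\rm var}\,Q(\mathbf A,\Phi)\le C\|\mathbf A\|_F^2\|\Phi\|_m^2$.

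*Uniformity in $r$.* Let $\{b_j\}$ be an orthonormal basis of $\mathcal H$. Since $\alpha>1$, splitting the convolution integral at $|\omega|/2$ gives $(\widehat{\mathcal K}*\widehat{\mathcal K})(\omega)\le C\widehat{\mathcal K}(\omega)$. Hence
$$\sum_j\|b_j\phi\|_m^2=\iint\mathcal K(s-t)^2\phi(s)\phi(t)\,ds\,dt+\mathcal K(0)\|\phi\|^2/m\le C\|\phi\|_m^2.$$
Taking the tensor square gives $\sum_{j,j'}\|(b_j\otimes b_{j'})\Phi\|_m^2\le C\|\Phi\|_m^2$.

Now $\widehat B_r^{\mathbf P}(\Phi)$ is a signed sum of four terms $Q(\mathbf A,(r_1\otimes r_2)\Phi)$, with $r_1,r_2\in\{1,r\}$ and fixed matrices satisfying $\|\mathbf A\|_F\le C\|\mathbf P\|_F$. Write $\bar Q=Q-EQ$ and expand $r_1,r_2$ in the basis. By Cauchy–Schwarz,
$$\bar Q(\mathbf A,(r_1\otimes r_2)\Phi)^2\le\|r_1\|_{\mathcal H}^2\|r_2\|_{\mathcal H}^2\sum_{j,j'}\bar Q(\mathbf A,(b_j\otimes b_{j'})\Phi)^2.$$
Taking the supremum and then the expectation proves the lemma. ∎

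Let $\Gamma$ be the covariance operator of $fU_1$.

**Lemma 3.** *Let $\mathbf P$ be symmetric with $\|\mathbf P\|+\|\mathbf P\|_F^2\le C/\nu$. Put $\delta=\rho-r$ and $a(t)={\rm tr}\{\mathbf P\mathbf G(\rho(t))\}$. There is an operator $\Omega$, independent of $r$, such that*
$$B_r^{\mathbf P}(\phi\otimes\psi)=({\rm tr}\,\mathbf P)\langle\Gamma\phi,\psi\rangle+\langle\Gamma\phi,a\delta\psi\rangle+\langle\Gamma(a\delta\phi),\psi\rangle+\langle\Omega(\delta\phi),\delta\psi\rangle.$$
*Moreover, $\|a\|_{H^\tau}\le C$ and $\|\Gamma\phi\|_{\mathcal H}+\|\Omega\phi\|_{\mathcal H}\le C\|\phi\|_*$.*

*Proof.* With $\mathbf V=f\mathbf W\mathbf Y=\mathbf G(\rho)f\mathbf U$, we have $f\mathbf S(r)\mathbf Y=f\mathbf U+\delta\mathbf V$. Substituting in (2.3) gives the formula, where $\Omega$ has kernel $E\{\mathbf V(s)^{\rm T}\mathbf P\mathbf V(t)\}$.

Applying (S.4) to each row of $\mathbf W$ gives $E\|\langle\mathbf V,\phi\rangle\|^2\le C\nu\|\phi\|_*^2$. So $|\langle\Omega\phi,\psi\rangle|\le C\|\phi\|_*\|\psi\|_*$, and duality gives the bound on $\Omega$. The same argument applies to $\Gamma$. The bound on $a$ follows from (S.5), since $|{\rm tr}\{\mathbf P\mathbf G(z)\}|\le C$ on the contour. ∎

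The lower inequality in (C3), with (F1) applied to $1/f$, gives $\langle\Gamma\phi,\phi\rangle\ge c\|\phi\|_*^2$. By (S.1), and by testing $\chi$ against the constant function,
$$\gamma_k:=N^\alpha\langle\Gamma\psi_k,\psi_k\rangle\in[c,C],\qquad\langle\Gamma\chi,\chi\rangle\ge c.\tag{S.6}$$

### S2. Proof of Theorem 1

Fix a segment $\mathcal I$. Since $N^\alpha\le C''m$, (S.1) implies
$$\Big\|N^\alpha\sum_kc_k\psi_k\otimes\psi_k\Big\|_m^2\le C''\sum_kc_k^2.\tag{S.7}$$

**Lemma 4.** *Given $\eta_0$, if $J_0$ and then $N_0$ are large enough, then $\rho\in\Theta(\mathcal I,\widehat x)$ with probability at least $1-C''/(\nu N)$.*

*Proof.* Choose $y_0\in\mathcal G$ such that $\delta=\rho-y_0$ satisfies $\sup_{\mathcal I}|\delta|\le C\eta$. With $\mathbf P=\mathbf P_{xy}$ and $\mathbf F=\mathbf F_{xy_0}$, we have $B_x^{\mathbf P}=B_{y_0}^{\mathbf F^{\rm T}\mathbf P\mathbf F}$. Let $\bar\gamma$ be the average of the $\gamma_k$ over $\mathcal I$. Lemma 3, the bound $\|\delta\psi_k\|_*\le C\|\psi_k\|_*$, and (S.3) give
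$$|B_x^{\mathbf P}(\Phi_{\mathcal I})-\bar\gamma\,{\rm tr}(\mathbf P\mathbf F\mathbf F^{\rm T})|\le\frac{CJ_0}N\sum_{\mathcal I_k\subset\mathcal I}N^{\alpha/2}\|\delta\psi_k\|_*\le C\{(J_0/N)^{1/2}+\eta\}\le C\eta.$$
By Lemma 2, (S.7) and Chebyshev's inequality, all the statistics in Step 1 are within $\eta$ of their means, except with probability $C''/(\nu N)$.

On this event, the criterion at $x=y_0$ is at most $C\eta$, because $\mathbf F=\mathbf I$ and ${\rm tr}\,\mathbf P=0$. At any $x$, taking $y=y_0$ in (2.4) shows that the criterion is at least $c|x-y_0|-C\eta$. Hence $\sup_{\mathcal I}|\widehat x-\rho|\le C\eta\le\eta_0$. ∎

For a fixed $x\in\mathcal G$, construct $\widehat\Psi$ with $\mathbf P=\mathbf P_{xx}$ and let $\Psi=E\widehat\Psi$. Both are quadratic polynomials in $r$, and $\Psi(\rho)=0$. Denote their homogeneous quadratic parts by $\widehat\Psi_2$ and $\Psi_2$.

**Lemma 5.** *With the constants chosen in the order of Section 2.3, suppose $\rho,r\in\Theta(\mathcal I,x)$ and put $\delta=\rho-r$. Then*
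$$\|\delta\|_{\mathcal I}^2\le C\|\Psi(r)\|^2+C''L^{-2\tau},\qquad\|\Psi_2(\delta)\|^2\le\tfrac14\|\Psi(r)\|^2+C''L^{-2\tau}.$$

*Proof.* All $L^2$ norms and sums over cells in this proof are restricted to $\mathcal I$. By (2.4), $|a-1/2|\le C\eta_0$ on $\mathcal I$, so $a\in[1/4,1]$ there. Put
$$h=a\delta,\qquad h^\perp=h-\Pi_J^3h,\qquad d_k=d_k(h),\qquad\mathcal E=N^{-1}\sum_kd_k^2.$$
Then $\|h\|_{H^\tau}\le C$, $\sup_{\mathcal I}|h|\le2\eta_0$, $\|\delta\|\le4\|h\|$ and $\|\delta\psi_k\|_*\le C\|h\psi_k\|_*$. By (S.3) and $\tau\ge\alpha/2$, we also have $\sum_kd_k^2\le C$.

*(i) The first block.* Let $u_k=N^{\alpha/2}\Gamma\psi_k$. By Lemma 3, the value of $D=E\widehat D_r$ on $\mathcal I_k$ is
$$D_k=2N^{\alpha/2}\langle u_k,h\psi_k\rangle+D_k^{(2)},\qquad D_k^{(2)}=N^\alpha\langle\Omega(\delta\psi_k),\delta\psi_k\rangle.$$
Let $\bar h$ be the step function of the cell averages $h_k$ of $h$. Since $\Delta\bar h=0$, (S.2) and (S.3) yield
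$$|D_k-D_k^{(2)}-2\gamma_kh_k|+|D_k^{(2)}|\le C\big\{y_k+N^{1/2}\|h-\bar h\|_{\mathcal I_k}+\eta_0N^{1/2}\|h\|_{\mathcal I_k}\big\},\tag{S.8}$$
where $y_k=d_k(\sup_{\mathcal I_k}|u_k|+d_k)$. Viewed as step functions, the last two terms have norms $\|h-\bar h\|$ and $\eta_0\|h\|$.

To bound the step function $y$, note that $\|\sum_kc_ku_k\|_{\mathcal H}^2\le C\sum_kc_k^2$ by (S.1). Therefore $\sum_k\ell(u_k)^2\le C\|\ell\|^2$ for every bounded linear functional $\ell$ on $\mathcal H$. Let $\mathcal B\subset\mathcal I$ be one of the intervals of length $1/J$, and let $t_1,\dots,t_q$ be equally spaced points in it. By (F2) and polynomial interpolation,
$$\sup_{\mathcal B}|u_k|^2\le C\sum_{j=1}^q(\Pi_J^1u_k)(t_j)^2+CJ^{1-\alpha}.$$
Each map $u\mapsto(\Pi_J^1u)(t_j)$ has norm at most $C$. Summing over the $N/J$ cells of $\mathcal B$ gives
$$\sum_{\mathcal I_k\subset\mathcal B}\Big(\sup_{\mathcal B}|u_k|+d_k\Big)^2\le C(1+NJ^{-\alpha}).$$
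By (F3) and Cauchy–Schwarz,
$$\|\Pi_J^3\widetilde y\|^2\le\frac{CJ}{N^2}\sum_{\mathcal B}\Big(\sum_{\mathcal I_k\subset\mathcal B}y_k\Big)^2\le C\theta\mathcal E\qquad\text{whenever }|\widetilde y|\le y.\tag{S.9}$$

Let $\gamma$ be the step function with values $\gamma_k$. Taking the inner product with $\Pi_J^3h$ shows that $\|\Pi_J^3(\gamma\Pi_J^3h)\|\ge c\|\Pi_J^3h\|$. Poincaré's inequality and (F3) give $\|h-\bar h\|\le\|h^\perp\|+C(J/N)\|h\|$. Combining these with (S.8) and (S.9), for small $\eta_0$ and $\theta$ we obtain
$$\|h\|^2\le C\big(\|\Pi_J^3D\|^2+\|h^\perp\|^2+\theta\mathcal E\big).\tag{S.10}$$

*(ii) The other two blocks.* By Lemma 3, $B_r^{\mathbf P}(\chi\otimes\phi)=\langle g,\phi\rangle$, where
$$g=wh+v,\qquad w=\Gamma\chi,\qquad v=\Gamma(h\chi)+\delta\,\Omega(\delta\chi).\tag{S.11}$$
Here $\|w\|_{\mathcal H}\le C$, and each term of $v$ has $\mathcal H$-norm at most $C'\|h\|$. In particular, $\|g\|\le C'\|h\|$.

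On $\mathcal I$, the function $w$ has average at least $c$ by (S.6), and oscillation at most $C\eta$. For large $J_0$, therefore, $1/w$ agrees on $\mathcal I$ with some $\widetilde w$ of bounded $\mathcal H$-norm, and $h=\widetilde wg-\widetilde wv$ there.

Approximating $g$ by $(\Pi_L^1w)(\Pi_L^1h)+\Pi_L^1v$ and using (F2),
$$\|g-\Pi_L^2g\|\le C'\big(L^{-\tau}+L^{(1-\alpha)/2}\|h\|\big).\tag{S.12}$$
Approximating $h$ by $(\Pi_J^1\widetilde w)(\Pi_J^2g)-\Pi_J^1(\widetilde wv)$ gives $\|h^\perp\|\le C'(\|g-\Pi_J^2g\|+J^{(1-\alpha)/2}\|h\|)$. Together,
$$\|h^\perp\|^2\le C'\big\{\|(\Pi_L^2-\Pi_J^2)g\|^2+L^{-2\tau}+\theta\|h\|^2\big\}.$$

For $p=\Pi_N^1\widetilde w$, counting degrees gives $\Delta(pg)=\Delta(p\Delta^+g)$. Hence $\|\Delta h\|\le C'(\|\Delta^+g\|+N^{(1-\alpha)/2}\|h\|)$, that is,
$$\mathcal E\le C'\big(N^{\alpha-1}\|\Delta^+g\|^2+\|h\|^2\big).$$
If $J^\alpha\ge N$, then $\theta\le2J/N$. Otherwise $L=J$, and (S.3) gives $J^{1-\alpha}\mathcal E\le CJ^{1-\alpha}N^{\alpha-1-2\tau}\le CL^{-2\tau}$. In both cases $\theta\mathcal E\le2(J/N)\mathcal E+CL^{-2\tau}$. With the weights in (2.5), we conclude that
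$$\|h^\perp\|^2+\theta\mathcal E\le C'\big\{\Lambda^{-1}\|\Psi(r)\|^2+\theta\|h\|^2+L^{-2\tau}\big\}.\tag{S.13}$$

*(iii) Conclusion.* Insert (S.13) in (S.10), and take $\Lambda$ large and then $\theta$ small. This gives $\|h\|^2\le C\|\Psi(r)\|^2+C'L^{-2\tau}$, which is the first assertion.

The vector $\Psi_2(\delta)$ is obtained by replacing $D$ with $D^{(2)}$ and $g$ with $\delta\,\Omega(\delta\chi)$. By (S.3), $|D_k^{(2)}|\le C(d_k^2+\eta_0N^{1/2}\|h\|_{\mathcal I_k})$. Apply (S.9) to the first block and (F2) to the other two. Then
$$\|\Psi_2(\delta)\|^2\le C\eta_0^2\|h\|^2+C\theta\mathcal E+C'\Lambda\theta\|h\|^2\le(C\eta_0^2+C'/\Lambda+C'\Lambda\theta)\|\Psi(r)\|^2+C''L^{-2\tau}.$$
Our order of choosing the constants makes the last coefficient at most $1/4$. ∎

*Proof of Theorem 1.* For fixed $x$, let $\mathcal N_x=\sup_{\|r\|_{\mathcal H}\le3M}\|\widehat\Psi(r)-\Psi(r)\|$. We apply Lemma 2 to each coordinate of (2.5).

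The first block has at most $3qJ$ coordinates. Each has a kernel as in (S.7), with $c_k=\int_{\mathcal I_k}\phi$ for a unit vector $\phi$, so that $\sum_kc_k^2\le1/N$.

For the other blocks, $\|\chi\|_m\le C'$. Any orthonormal family $\{\phi_j\}$ orthogonal to the range of $\Pi_J^1$ satisfies
$$\sum_j\|\phi_j\|_*^2\le\sum_l\|b_l-\Pi_J^1b_l\|^2=\int_0^1\sup_{\|u\|_{\mathcal H}\le1}(u-\Pi_J^1u)(t)^2dt\le CJ^{1-\alpha},$$
and the same holds with $N$ in place of $J$. Therefore
$$E\mathcal N_x^2\le\frac{C''}\nu\Big\{\frac JN+1_{\{L>J\}}\Big(J^{1-\alpha}+\frac Lm\Big)+JN^{\alpha-2}\Big(N^{1-\alpha}+\frac Nm\Big)\Big\}\le C''R(\nu,m).$$
Here we used that $J/(\nu N)$ has the order of the minimum in $R$, and that $L>J$ implies $J^{1-\alpha}\le J/N$. We also have $L^{-2\tau}\le C''R(\nu,m)$. This is immediate if $J^\alpha\ge N$, and otherwise $L=J\ge(\nu N)^{1/(2\tau+1)}$.

Work on the event of Lemma 4. Let $r$ be a stationary point, $\delta=\rho-r$ and $\mathcal N=\mathcal N_{\widehat x}$. Then
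$$\widehat\Psi(\rho)=\widehat\Psi(r)+\widehat\Psi'(r)\delta+\widehat\Psi_2(\delta),\qquad\langle\widehat\Psi(r),\widehat\Psi'(r)\delta\rangle\ge0.$$
It follows that $\|\widehat\Psi(r)\|\le\|\widehat\Psi(\rho)\|+\|\widehat\Psi_2(\delta)\|$. The identity $2\widehat\Psi_2(\delta)=\widehat\Psi(\rho+\delta)+\widehat\Psi(\rho-\delta)-2\widehat\Psi(\rho)$ gives $\|\widehat\Psi_2(\delta)-\Psi_2(\delta)\|\le2\mathcal N$. Hence
$$\|\Psi(r)\|\le4\mathcal N+\|\Psi_2(\delta)\|.$$
Lemma 5 now yields $\|\delta\|_{\mathcal I}^2\le C''(\sum_{x\in\mathcal G}\mathcal N_x^2+L^{-2\tau})$.

Off this event the loss is at most $4$, which contributes at most $C''/(\nu N)\le C''R(\nu,m)$ to the risk. Taking expectations and summing over the $J_0$ segments completes the proof. ∎

### S3. Proof of Theorem 2

In this proof $N=\lceil m^{1/\alpha}\rceil$, and $J\ge8$ is an integer chosen below. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ and consider
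$$\rho(t)=\epsilon\sum_{j=0}^{J-1}\omega_j\varphi(Jt-j),\qquad\omega\in\{0,1\}^J.$$
These functions belong to $\Theta$ if $\epsilon\le cJ^{-\tau}$. Let $\mathbb P_\rho$ be the law of all the data. We show that
$${\rm KL}(\mathbb P_\rho,\mathbb P_0)\le C\nu\epsilon^2\min(m,\ N+J^\alpha).\tag{S.14}$$

Write $\mathbf Y=\mathbf U+\mathbf A\mathbf U$ with $\mathbf A(t)=\rho(t)\mathbf G(\rho(t))$. For small $c$, we have $\|\mathbf A(t)\|\le1/2$ and $\|\mathbf A^{(j)}(t)\|_F\le C\sqrt\nu\,\epsilon J^j$ for $0\le j\le q$. Conditioning on $\mathbf U$, the predictors and the times bounds the divergence by $CmE\|\mathbf A\mathbf U\|^2\le C\nu\epsilon^2m$. This proves the first bound in (S.14).

For the second, we use the inequality
$$\sum_{i,j}\|A_{ij}u\|_{\mathcal H}^2\le C\nu\epsilon^2\big(\|u\|_{\mathcal H}^2+J^\alpha\|u\|^2\big).\tag{S.15}$$
To prove it, extend $\mathbf A$ by zero, and extend $u$ by an operator that is bounded on both $L^2$ and $H^{\alpha/2}$. Leibniz's rule shows that $u\mapsto\mathbf Au$ has norm at most $C\sqrt\nu\epsilon$ for the norms $\{\int(J^2+\omega^2)^a|\widehat u|^2\}^{1/2}$ with $a=0$ and $a=q$. Interpolating to $a=\alpha/2$ gives (S.15).

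Let $(\lambda_k,\phi_k)$ be the eigenpairs of the error covariance. By (C3) and duality, $\sum_k\langle u,\phi_k\rangle^2/\lambda_k\asymp\|u\|_{\mathcal H}^2$. By (F2) and the min–max principle, $\lambda_k\le Ck^{-\alpha}$. Conditions (C2) and (C3) also give $E\langle U_i,\phi_k\rangle^2\le C\lambda_k$.

Let $\Pi$ project each coordinate onto the span of $\phi_1,\dots,\phi_N$. Then $E\|\Pi U_i\|_{\mathcal H}^2\le CN$. Since the $U_i$ are i.i.d. and centered, (S.15) gives
$$E\|\mathbf A\Pi\mathbf U\|_{\mathcal H^n}^2\le C\nu\epsilon^2(N+J^\alpha).\tag{S.16}$$

Regard $\mathbf B=\Pi\mathbf A\Pi$ as a matrix of order $nN$. It satisfies $\|\mathbf B\|\le1/2$ and $\|\mathbf B\|_F^2\le N\sup_t\|\mathbf A(t)\|_F^2\le C\nu\epsilon^2N$. Set $\widetilde{\mathbf Y}=\mathbf U+\mathbf B\mathbf U$, which is an invertible function of $\mathbf U$. Augment the data by $\widetilde{\mathbf Y}$ under $\mathbb P_\rho$, and by $\mathbf U$ under $\mathbb P_0$. Data processing and the chain rule give
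$${\rm KL}(\mathbb P_\rho,\mathbb P_0)\le E\,{\rm KL}\{\mathcal L(\widetilde{\mathbf Y}\mid Z),\mathcal L(\mathbf U\mid Z)\}+CmE\|\mathbf Y-\widetilde{\mathbf Y}\|^2.$$

Given the predictors, $\widetilde{\mathbf Y}$ and $\mathbf U$ have the same component outside the range of $\Pi$, and this component is independent of the Gaussian vector $\Pi\mathbf U$. Let $\boldsymbol\Sigma$ be the conditional covariance of $\Pi\mathbf U$, which is diagonal with entries $\lambda_k$. The first term equals
$$\tfrac12E\|\boldsymbol\Sigma^{-1/2}\mathbf B\mathbf U\|^2+{\rm tr}\,\mathbf B-\log\det(\mathbf I+\mathbf B).$$
Since $|{\rm tr}\,\mathbf B-\log\det(\mathbf I+\mathbf B)|\le\|\mathbf B\|_F^2$, (S.16) bounds it by $C\nu\epsilon^2(N+J^\alpha)$.

For the second term, $\mathbf Y-\widetilde{\mathbf Y}=\mathbf A(1-\Pi)\mathbf U+(1-\Pi)\mathbf A\Pi\mathbf U$. Thus
$$E\|\mathbf Y-\widetilde{\mathbf Y}\|^2\le C\nu\epsilon^2\sum_{k>N}\lambda_k+C\lambda_{N+1}E\|\mathbf A\Pi\mathbf U\|_{\mathcal H^n}^2\le C\nu\epsilon^2N^{-\alpha}(N+J^\alpha).$$
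As $m\le N^\alpha$, this proves (S.14).

The Varshamov–Gilbert lemma provides at least $2^{J/8}$ nonzero vectors $\omega$ that, together with zero, are at mutual Hamming distance at least $J/8$. The corresponding functions are at mutual $L^2$ distance at least $c\epsilon$. By Fano's method, the risk is at least $c\epsilon^2$ whenever the divergences (S.14) are at most a sufficiently small multiple of $J$ (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). The minimax risk is therefore at least
$$c\min\Big\{J^{-2\tau},\ \frac J{\nu\min(m,N+J^\alpha)}\Big\}.$$
The choice $J=8\lceil(\nu m)^{1/(2\tau+1)}\rceil$ gives the first term of $R$. The choice $J=8\lceil\min\{N^{1/\alpha},(\nu N)^{1/(2\tau+1)}\}\rceil$ gives $cJ/(\nu N)$, which has the order of the second. ∎

### S4. Proof of Theorem 3

*Upper bound.* Lemmas 1–3 remain valid. For $t\in\mathcal I$, the standard deviation of $\langle fU_1,\chi\rangle-f(t)U_1(t)$ is at most $C\eta$. Hence $\langle\Gamma\chi,\chi\rangle\ge c$, and $w=\Gamma\chi\ge c$ on $\mathcal I$, once $J_0$ is large.

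In Step 1, use $\Phi_{\mathcal I}=\chi\otimes\chi$. The proof of Lemma 4 applies with $\bar\gamma=\langle\Gamma\chi,\chi\rangle$ and remainder at most $C\|\delta\chi\|_*\le C\eta$. The failure probability is now at most $C'/\nu$.

In Step 3, minimize $\|\Pi_L^2\widehat g_r\|_{\mathcal I}$, where $L=\lceil\max\{L_0,(\nu m)^{1/(2\tau+1)}\}\rceil_2$ for a large constant $L_0$. Constants $C''$ may now depend on $L_0$. By (S.11),
$$\int_{\mathcal I}gh=\int_{\mathcal I}wh^2+J_0^{-1}\langle\Gamma(h\chi),h\chi\rangle+\int_{\mathcal I}h\delta\,\Omega(\delta\chi)\ge(c-C\eta_0)\|h\|_{\mathcal I}^2.$$
Together with (S.12), this gives $\|\delta\|_{\mathcal I}\le C'(\|\Pi_L^2g\|_{\mathcal I}+L^{-\tau})$.

When $\rho$ is feasible, the minimizer satisfies $\|\Pi_L^2g\|_{\mathcal I}\le2\sup_{r\in\Theta}\|\Pi_L^2\widehat g_r-E\Pi_L^2\widehat g_r\|_{\mathcal I}$. Every orthonormal family has $\sum_j\|\phi_j\|_*^2\le\mathcal K(0)$, so Lemma 2 bounds the mean square of this supremum by $C'\nu^{-1}(1+L/m)$. The risk is therefore at most $C''\{L^{-2\tau}+L/(\nu m)+\nu^{-1}\}$, which has the stated order.

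*Lower bound.* Theorem 2 supplies the term $(\nu m)^{-2\tau/(2\tau+1)}$. For the other term, take $\beta=0$ and $\varepsilon_i(t)\equiv\zeta_i\sim\mathcal N(0,1)$, which is allowed for large $M$. Compare $\rho\equiv0$ with $\rho\equiv x=c\nu^{-1/2}$. The law of the data depends on $x$ only through the vector $\{\mathbf I+x\mathbf G(x)\}\boldsymbol\zeta$, whose divergence from $\boldsymbol\zeta$ is at most $C\nu x^2$. The two-point method gives the lower bound $c/\nu$. ∎

## References

Ando, T. and Hoshino, T. (2025). Dynamic network autoregressive models for functional panel data. arXiv:2502.13431.

Bahouri, H., Chemin, J.-Y., and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Berlin: Springer.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *The Annals of Statistics*, 39:2330–2355.

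Cao, H., Zeng, D., and Fine, J. P. (2015). Regression analysis of sparse asynchronous longitudinal data. *Journal of the Royal Statistical Society Series B*, 77:755–776.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34:441–463.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics*, 5:225–242.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hoshino, T. (2024). Functional spatial autoregressive models. arXiv:2402.14763.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications*, 119:2249–2276.

Kelejian, H. H. and Prucha, I. R. (1999). A generalized moments estimator for the autoregressive parameter in a spatial model. *International Economic Review*, 40:509–533.

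Kim, S. (2026). A new class of functional conditional autoregressive models. arXiv:2605.22595.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72:1899–1925.

Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. *Journal of Econometrics*, 137:489–514.

Liu, C., Sun, Z., and Cao, H. (2023). Regression analysis of mixed sparse synchronous and asynchronous longitudinal covariates with varying-coefficient models. *Electronic Journal of Statistics*, 17:3103–3142.

Munk, A. and Schmidt-Hieber, J. (2010). Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Yan, X. and Ma, Y. (in press). Network functional linear regression. *Statistica Sinica*, doi:10.5705/ss.202024.0282.

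Yao, F., Müller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100:577–590.

Zhu, X., Cai, Z., and Ma, Y. (2022). Network functional varying coefficient model. *Journal of the American Statistical Association*, 117:2074–2085.
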